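# When Do Sentinels Overcome the Incentive Collapse Paradox? Minimax Error and a Rényi Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Paying people to check an AI becomes harder as the AI's error rate $p$ falls. Yin, Su and Li (2026) propose to overcome this incentive collapse with planted errors, called sentinels, and argue that their remedy breaks down only if sentinels can be identified perfectly. We determine how accurately a mean can be estimated in this setting under a fixed budget, over all adaptive sampling rules, auditing rules, payments and estimators. For every sentinel generator, we give a formula for the optimal error. It is asymptotically exact when each agent sees one task and each task is shown once, and tight up to constants under bounded batching and reuse. The formula shows that the risk-neutral design of Yin, Su and Li approaches the best possible constant. It also shows that the collapse can return long before sentinels become identifiable. With quadratic effort cost and utility $w^\gamma$, $0<\gamma<1$, the effective price of a label stays bounded as $p\to0$ if and only if regular tasks have finite Rényi divergence of order $2(1+\gamma)/(1+3\gamma)$ from sentinels. Sentinels that are arbitrarily close to regular tasks in Kullback–Leibler divergence may save only a polylogarithmic factor over using none.

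## 1 Introduction

Many labeling pipelines ask a human agent to review an AI's suggestion. When the suggestion is almost always right, accepting it unread is tempting. Bastani and Cachon (2025) showed that the wage needed to deter this grows as the AI improves. Yin, Su and Li (2026), henceforth YSL, respond by mixing deliberately wrong suggestions into the work and rewarding their correction. They then choose the auditing rate, bonus and sampling rule to minimize the variance of a particular estimator.

This leaves two questions. First, could a different mechanism or estimator do better? The impossibility results of YSL concern accuracy-based payments, so they do not constrain mechanisms that use sentinels. Second, how realistic must sentinels be? Appendix B of YSL observes that effort stays positive whenever the agent assigns positive probability to facing a sentinel. It concludes that only perfect identification defeats the mechanism.

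Positive effort, however, is not enough for inference. A sentinel generator may rarely imitate certain kinds of task. An agent who sees such a task knows that it is almost surely correct, and checks it lightly. The few errors caught there receive large weights and can dominate the variance. The principal could respond by raising bonuses on those tasks, oversampling them, filtering sentinels or offering menus of contracts. We determine how much all such responses can achieve.

We make four contributions.

1. We prove a lower bound on estimation error that holds for all mechanisms in all equilibria, including mechanisms with sentinels and unbounded payments (Theorem 3.1).
2. We match it with a nonadaptive mechanism that pays a bonus per correction (Theorem 4.1). For single-task agents and single-use tasks, the leading constant is exact.
3. We show that the collapse is avoided exactly when one Rényi divergence is finite. Its order rises from 1 to 2 with the agents' risk aversion (Theorem 5.1).
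4. We prove a dichotomy for general utilities. Either sentinels are unnecessary for avoiding the collapse, or nearly undetectable sentinels can fail to avoid it (Theorem 5.3).

### 1.1 Related Work

**Inference under a labeling budget.** Prediction-powered and active inference combine model predictions with labels of fixed quality (Angelopoulos et al., 2023; Zrnic and Candès, 2024). The square-root allocation used there, and here, goes back to Neyman (1934). Roth and Schoenebeck (2012) optimize surveys of agents with private participation costs. Cai, Daskalakis and Papadimitriou (2015) attain first-best estimation with risk-neutral agents whose effort controls the variance of unbiased reports. In our problem errors are rare, agents may be risk averse, and suitable audit tasks are scarce.

**Audits and gold questions.** Liu et al. (2025a,b) study how annotator contracts improve with the number of monitored tasks. Bohren and Kravitz (2016) show the value of bundling tasks. Checco, Bates and Demartini (2020) show how workers can detect reused gold questions, which motivates our limit on reuse. It is a classical observation that effort is distorted when agents know what is likely to be measured (Baker, 1992; Lazear, 2006). Gan and Gan (2026) note that seeded errors test only the seeded classes. To our knowledge, the optimal estimation error under partly recognizable audits has not been determined before.

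**Techniques.** We use the van Trees inequality (Gill and Levit, 1995) and Lagrangian duality. Power utility also leads to Rényi divergences in betting problems (Bleuler, Lapidoth and Pfister, 2020). The step specific to our problem is Lemma A.2, which bounds the information produced in any equilibrium by the money spent.

## 2 Problem Setup

We keep the effort model of YSL and make explicit what an agent can notice without effort.

**Tasks.** A task has an *appearance* $A=(X,V)$. Here $X$ is its covariate, and $V$ is a cue visible at no cost, such as the style of the displayed output. Regular tasks have appearance law $P(da)=P_X(dx)P_x(dv)$. A sentinel constructed at covariate $x$ is always erroneous, and its cue has law $S_x$. The principal therefore chooses a sentinel's covariate but not its cue.

We assume that $P_x$ and $S_x$ have jointly measurable densities with respect to a common measure. Wherever the density of $P_x$ is positive, $\ell(x,v)$ denotes the density of $S_x$ divided by that of $P_x$. Perfect disguise is $\ell\equiv1$, and perfect identifiability is $\ell\equiv0$.

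A regular task with appearance $a$ is erroneous with probability $p(a)\in(0,1/2]$. Its residual $\Delta=Y^{\rm true}-f(X)$ is zero if the AI is correct. Otherwise it has an unknown law $\nu(\cdot\mid a)$ on $[-1,1]$. Unlabeled data are plentiful, so estimating the mean label amounts to estimating
$$\theta=\mathbb E[\Delta].$$
Everything except $\nu$ is common knowledge. As in YSL, the answer to a sentinel is known beforehand and contributes no data: sentinels reveal nothing about $\nu$.

**Agents.** Effort $e\in[0,1]$ costs $c(e)$ and catches an error, if there is one, with probability $q(e)$. A caught error is corrected, which reveals $\Delta$ on a regular task. Otherwise the displayed output is accepted. A payment $w\ge0$ has utility $\mu(w)$. For $y\ge0$, define the response function
$$Q(y)=q(e_y),\qquad e_y=\arg\max_{e\in[0,1]}\{yq(e)-c(e)\}.$$

**Assumption 2.1.** The functions $q,c,\mu$ are continuous, strictly increasing and zero at zero. Both $q$ and $\mu$ are concave, $q(1)=1$, and $c$ is strictly convex. The ratio $Q(y)/y$ is nonincreasing.

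The last condition says that doubling the stake at most doubles the catch rate. It holds in the running specification of YSL, $q(e)=e$ and $c(e)=e^2/2$, where $Q(y)=\min\{1,y\}$. We call this the *quadratic model*. Under Assumption 2.1, $Q$ is continuous and nondecreasing, $Q(0)=0$, and $Q(y)>0$ for $y>0$.

**Mechanisms.** The principal commits to a randomized, adaptive sequence of two kinds of step.

- For a cost $k>0$, she constructs a sentinel at a covariate of her choice and sees its cue. She need not use it.
- For an overhead $w_0>0$, she shows a task to an agent. It may be a constructed sentinel, an earlier regular task, or a fresh regular task with an appearance of her choice. The agent sees the appearance and chooses an effort. The principal sees the submitted output.

The parties may exchange arbitrary messages. Each agent handles at most $n$ tasks, and each task is shown at most $M$ times. We call this an *$(n,M)$-mechanism*.

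The principal announces an estimate $\hat\theta$ and then makes one nonnegative payment per showing. Payments may depend on the whole transcript and even on the true labels, but not directly on effort. An agent maximizes $\mathbb E\sum_i[\mu(W_i)-c(e_i)]$, summed over its tasks. Construction costs, overheads and payments must total at most $B$ in expectation.

This class contains accuracy-based payments and sentinel bonuses. It also contains menus, peer comparisons, questions to agents about their beliefs, and reuse of corrected errors. The sentinel scheme of YSL treats tasks separately, so it can be run with $n=M=1$.

**Optimal error.** Given a common prior on $\nu$, take the infimum of the Bayes root mean squared error over $(n,M)$-mechanisms and their Bayes–Nash equilibria that meet the budget. Let $\mathcal E_{n,M}(B)$ be the supremum of this quantity over priors. Our upper bound will use no prior and will hold for every $\nu$.

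## 3 A Lower Bound for All Mechanisms

Consider tasks of one appearance, of which a fraction $\rho$ are sentinels. The fraction that are erroneous is $\beta=\rho+(1-\rho)p$. A bonus $b$ per correction then produces the catch rate $Q(\beta\mu(b))$. If sentinels of this appearance could be bought at price $s\in[0,\infty]$, the least cost per unit of catch probability on regular tasks would be
$$
\Gamma(p,s)=\inf_{0\le\rho<1,\ b>0}\ \frac1{1-\rho}\left[\frac{w_0+\rho s}{Q(\beta\mu(b))}+\beta b\right]. \tag{1}
$$
We use the convention $0\cdot\infty=0$. Thus $\Gamma(p,\infty)$ is the cost without sentinels, and it is finite.

Sentinels are not sold by appearance. The principal pays $k$ and receives a random one. We call a measurable function $s(a)\in[0,\infty]$ an *admissible price* if
$$\int s(x,v)\,S_x(dv)\le k\qquad\text{for every }x.$$
Such a price can be very high on cues that the generator rarely produces. Define
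$$
R_s(B)=\mathbb E_P\min\left\{p(A),\ \sqrt{\frac{p(A)\,\Gamma(p(A),s(A))}{B}}\right\},\qquad R(B)=\sup_{s\text{ admissible}}R_s(B). \tag{2}
$$
The first term in the minimum is the error from ignoring tasks of a given appearance. The second is the error from sampling them. Finally, let
$$
\eta_B=\min\left\{1,\ \sup_a\sqrt{\frac{\Gamma(p(a),\infty)}{B\,p(a)}}\right\}.
$$

**Theorem 3.1 (Lower bound).** *Under Assumption 2.1, for every $B>0$ and every admissible price $s$, there is a prior on $\nu$ with the following property. Every $(n,M)$-mechanism, in every equilibrium that meets the budget, satisfies*
$$
\sqrt{\mathbb E(\hat\theta-\theta)^2}\ \ge\ \frac{R_s(B)}{\sqrt{\Lambda_{n,M}}+\pi\eta_B}.
$$
*Here $\Lambda_{1,1}=1$, and otherwise*
$$\Lambda_{n,M}=n\left(1+\frac{c(1)}{\mu(1)}\right)\left(12+\frac2{w_0}+4M+2n\right).$$

An agent works hard only when it expects an error or a large reward. Rewards are charged to the budget. Expectations of error must be correct on average, so they are limited by the supply of erroneous tasks with the right appearance. An admissible price expresses both limits in money.

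## 4 An Optimal Auditing Design

The lower bound allows adaptivity, communication and payments based on true labels. The matching design uses none of these.

**Theorem 4.1 (Matching mechanism).** *Under Assumption 2.1, for every $B,\varepsilon>0$ there is a nonadaptive $(1,1)$-mechanism of expected cost $B$ such that*
$$\sup_\nu\sqrt{\mathbb E_\nu(\hat\theta-\theta)^2}\le R(B)+\varepsilon .$$
*Each agent is offered a bonus for making a correction. Its best response is unique and does not depend on its beliefs about $\nu$.*

The design filters sentinels by cue, lets the sampling rate and bonus depend on the cue, and rewards corrections of natural errors too. It estimates $\theta$ by inverse-probability weighting, but leaves out appearances that are too expensive to check.

**Corollary 4.2 (Optimal error).** *For all $P,S,p(\cdot)$ and $B$,*
$$\frac{R(B)}{\sqrt{\Lambda_{n,M}}+\pi}\le\mathcal E_{n,M}(B)\le R(B).$$
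*If $\inf_ap(a)>0$, then*
$$
\lim_{B\to\infty}B\,\mathcal E_{1,1}(B)^2=\sup_{s\text{ admissible}}\Big(\mathbb E_P\sqrt{p(A)\,\Gamma(p(A),s(A))}\Big)^2. \tag{3}
$$

**Example 4.3 (Perfect disguise).** Suppose $S_x=P_x$ and $p$ depends only on $x$. Then the supremum in (3) is attained at $s\equiv k$. In the quadratic model with $\mu(w)=w$ and $w_0\le1$, it equals
$$2\sqrt{w_0}\,\big(\mathbb E\sqrt{p(X)}\big)^2.$$
Now take residuals of unit size and a large unlabeled pool, and set construction costs aside. The design in Example 5.5 of YSL then has variance $2\sqrt{w_0}\,(\mathbb E\sqrt p)^2/((1-\rho)B)$. As $\rho\to0$, construction costs become negligible and this design approaches (3). No $(1,1)$-mechanism improves on that constant.

## 5 When the Collapse Returns

From now on there is no covariate and $p$ is constant. The cue laws are $P$ and $S$. Define
$$\Pi(p)=\sup_{\mathbb E_S[s]\le k}\Big(\mathbb E_P\sqrt{\Gamma(p,s(V))}\Big)^2 .$$
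For $B\ge\Gamma(p,\infty)/p$, we have $R(B)^2=p\,\Pi(p)/B$. By comparison, the average residual of $N$ error-free labels has worst-case variance $p/N$. So $\Pi(p)$ is the *effective price of an error-free label*, and incentive collapse means $\Pi(p)\to\infty$ as $p\to0$.

By Corollary 4.2, whether this happens is the same for all fixed $n$ and $M$. To keep the price bounded through batching or reuse, $n(n+M)$ would have to grow at least in proportion to $\Pi(p)$.

### 5.1 A Sharp Threshold

For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|S)=\frac1{\alpha-1}\log\mathbb E_P[\ell^{1-\alpha}]$.

**Theorem 5.1 (Rényi threshold).** *Consider the quadratic model. If $\mu(w)=w^\gamma$ with $0<\gamma<1$, let*
$$\kappa=\frac{1-\gamma}{1+\gamma},\qquad \alpha=\frac2{2-\kappa}=\frac{2(1+\gamma)}{1+3\gamma}.$$
*If $\mu$ is bounded, let $\kappa=1$ and $\alpha=2$. Then $\Gamma(p,\infty)\asymp p^{-\kappa}$ and*
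$$\sup_{0<p\le1/2}\Pi(p)\ \asymp\ \exp\big(\kappa D_\alpha(P\|S)\big),$$
*with constants depending only on $w_0,k,\mu$. If $D_\alpha(P\|S)=\infty$, then $\Pi(p)\to\infty$ as $p\to0$.*

Sentinels thus replace $1/p$ in the price by $\exp D_\alpha(P\|S)$. The direction of the divergence matters. A generator that produces obvious fakes half of the time loses only a constant factor. A generator that covers the tails of the regular tasks too thinly loses an unbounded one. Rényi divergence also adds over independent coordinates, so a fixed mismatch in each of $d$ independent cues makes the limiting price exponential in $d$.

**Example 5.2 (Sentinels with too little variety).** In the setting of Theorem 5.1, let $P=\mathcal N(0,1)$ and $S=\mathcal N(0,\sigma^2)$ with $0<\sigma<1$. No cue identifies a task with certainty. Nevertheless, $\Pi$ is bounded if and only if $\sigma^2>\kappa/2$, and
$$\Pi(p)=p^{-(\kappa-2\sigma^2)+o(1)}\qquad\text{if }\sigma^2<\kappa/2 .$$
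The critical variance is $1/6$ for $\mu(w)=\sqrt w$ and $1/2$ for bounded utility.

This example also shows the gain from adapting to the cue. Suppose the scheme of YSL is run with a sampling rate, auditing rate and bonus that ignore it. The agent's posterior probability of a sentinel is $\rho\ell/(\rho\ell+1-\rho)$, so effort is $O(\ell)$. With residuals of unit size, their variance criterion is then at least a multiple of $\mathbb E_P[1/\ell]$. For $\kappa/2<\sigma^2\le1/2$ this is infinite, although the optimal price is bounded.

### 5.2 A Dichotomy for General Utilities

Since $\mu(w)/w$ is nonincreasing, exactly one of the following cases applies.

**Theorem 5.3 (Sentinels are unnecessary or fragile).** *Let Assumption 2.1 hold.*

*(i) If $\mu(w)/w\to\delta>0$ as $w\to\infty$, then $\Pi(p)\le\Gamma(p,\infty)\le1+w_0/Q(\delta)$ for all $p,P,S$.*

*(ii) If $\mu(w)/w\to0$, then $\Gamma(p,\infty)\to\infty$ as $p\to0$. For every $\varepsilon\in(0,1/2]$, there are mutually absolutely continuous $P,S$ with $0<\ell\le1+2\varepsilon$ for which $\Pi(p)\to\infty$. There is also a pair with the same bounds on $\ell$, and both Kullback–Leibler divergences at most $2\varepsilon$, for which*
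$$\Pi(p)\ \ge\ \frac{c_0\,\varepsilon^2}{\log^4(1/p)}\,\Gamma(p,\infty)\qquad\text{for all }p\le1/3,$$
*where $c_0=1/\max\{8,4w_0/k\}$.*

In case (i), a bonus of $1/p$ per correction already avoids the collapse. This is consistent with the impossibility results of YSL, because a payment for corrections is not a function of accuracy alone.

In case (ii), suppose sentinels are mixed in at rate $\rho$. The agent's posterior probability of a sentinel is then always positive and never exceeds $(1+2\varepsilon)\rho$. Even so, no mechanism with bounded batching and reuse avoids the collapse.

## 6 Conclusion

Formula (2) describes how far incentive-aware mean estimation can be improved. With perfect disguise and risk neutrality, the design of YSL approaches the optimal constant for single-task mechanisms. With risk-averse agents, success depends on how well sentinels cover the tails of the regular tasks. Checking that agents can barely tell the two apart does not establish this.

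The results have limits. The leading constant is exact only for $n=M=1$, and we do not claim that the dependence on $n$ and $M$ is optimal. The lower bound uses residuals of unknown sign, and it assumes that the agents are the only source of information about them. The matching mechanism needs the principal to see the cue and know the model. Like YSL, it also assumes that agents never submit false corrections. Attaining (2) when these quantities must be learned remains open.

## Impact Statement

This work is theoretical. It suggests that systems relying on planted errors should be tested for kinds of task that those errors rarely resemble. Our optimal mechanism may use large, rare bonuses, which impose income risk on workers and should not replace a fair base wage.

## A Proofs

### A.1 A Comparison Lemma

**Lemma A.1.** *Let $p\in(0,1/2]$, $s\in[0,\infty]$ and $\rho_0=\min\{1/2,w_0/s\}$. If $y,b>0$ and $0<\chi\le Q(y\mu(b))$, then*
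$$\chi\,\Gamma(p,s)\le4w_0\left(1+\frac y{\max\{p,\rho_0\}}\right)+2yb\chi .$$

*Proof.* Let $\beta_0=\rho_0+(1-\rho_0)p$, so that $\beta_0\ge\max\{p,\rho_0\}$. We have $\rho_0\le1/2$ and $\rho_0s\le w_0$. Hence (1) gives, for every $b'>0$,
$$\Gamma(p,s)\le\frac{4w_0}{Q(\beta_0\mu(b'))}+2\beta_0b'.$$
If $y\ge\beta_0$, take $b'=b$. The last condition of Assumption 2.1 gives $Q(\beta_0\mu(b'))\ge\chi\beta_0/y$. If $y<\beta_0$, take $b'=yb/\beta_0$. Concavity gives $\beta_0\mu(b')\ge y\mu(b)$, so $Q(\beta_0\mu(b'))\ge\chi$. In both cases $\beta_0b'\le yb$, and the claim follows. ∎

### A.2 Proof of Theorem 3.1

Fix an admissible price $s$, and write $\Gamma(a)=\Gamma(p(a),s(a))$ and $\Lambda=\Lambda_{n,M}$.

**Lemma A.2 (Cost of checking).** *For every prior, every $(n,M)$-mechanism and every equilibrium that meets the budget,*
$$\mathbb E\sum_{\text{showings of regular tasks}}q(e)\,\Gamma(A)\le\Lambda B .$$

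*Proof.* Index showings by pairs $(j,i)$, meaning the $i$th task of agent $j$. Sums run over the showings that occur. Let $W_j$ be the total payment to agent $j$.

At a given showing, let $\mathcal I$ be the agent's information together with its chosen effort $e$. This determines $A$ and whether the showing occurs. Put
$$\rho=\mathbb P(\text{sentinel}\mid\mathcal I),\qquad \beta'=\mathbb P(\text{regular and erroneous}\mid\mathcal I),\qquad\beta=\rho+\beta'.$$

**Step 1: incentives.** The agent can use another effort $e'$ at this showing and afterwards behave as if it had used $e$. Effort affects the rest of the game only through the catch. The conditional payoff of this deviation is therefore
$$\beta(J_1-J_0)\,q(e')-c(e')+\text{a term independent of }e'.$$
Here $J_1$ and $J_0$ are the expected utility of all the agent's payments, less its later effort costs, following a caught and a missed error respectively.

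In equilibrium $e$ maximizes this expression almost surely. So if $q(e)>0$, then $\beta>0$ and $q(e)=Q(\beta(J_1-J_0))$. On this event let $b=\mathbb E[W_j\mid\mathcal I,\text{catch}]$. Jensen's inequality gives $J_1\le n\mu(b)$. Payments are nonnegative, so $J_0\ge-(n-1)c(1)$. Hence
$$
q(e)\le Q\big(\beta[n\mu(b)+(n-1)c(1)]\big),\qquad \beta\,b\,q(e)\le\mathbb E[W_j\mid\mathcal I]. \tag{4}
$$

**Step 2: resources.** Let $C_1,C_2,C_3$ be the expected spending on overhead, construction and payments, so that $C_1+C_2+C_3\le B$. Summing over all showings, we claim that
$$
\mathbb E\sum w_0=C_1,\quad\ \mathbb E\sum\rho\,s(A)\le MC_2,\quad\ \mathbb E\sum\frac{w_0\beta'}{p(A)}\le MC_1,\quad\ \mathbb E\sum\mathbb E[W_j\mid\mathcal I]\le nC_3. \tag{5}
$$
The first statement is a definition. The last holds because each agent has at most $n$ showings.

For the other two, use the tower property to replace $\rho$ and $\beta'$ by the corresponding indicators. Each task then contributes at most $M$ times. Given the past, a newly constructed sentinel has $\mathbb E[s(A)]\le k$. Given the past and its appearance, a fresh regular task has $\mathbb E[\mathbf 1\{\text{erroneous}\}/p(A)]=1$. The number of regular tasks is at most the number of showings. This proves (5).

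The quantity in the lemma equals $\mathbb E\sum(1-\rho)q(e)\Gamma(A)$, summed over all showings. Terms with $q(e)=0$ or $\rho=1$ vanish, and we bound the others.

**Step 3: the case $n=M=1$.** Every regular task shown is fresh, so $\beta=\rho+(1-\rho)p(A)$. Use the pair $(\rho,b)$ in (1). By (4), $q(e)\le Q(\beta\mu(b))$, and therefore
$$(1-\rho)q(e)\Gamma(A)\le w_0+\rho s(A)+\beta bq(e)\le w_0+\rho s(A)+\mathbb E[W_j\mid\mathcal I].$$
By (5), the expected sum is at most $B$.

**Step 4: general $n,M$.** Let $K=n(1+c(1)/\mu(1))$ and $\bar b=\max\{b,1\}$. By (4), $q(e)\le Q(K\beta\mu(\bar b))$. Apply Lemma A.1 with $y=K\beta$, bonus $\bar b$ and $\chi=q(e)$. We have
$$\frac{\beta}{\max\{p,\rho_0\}}\le\frac{\beta'}p+2+\frac{\rho s}{w_0},\qquad\beta\,\bar b\,q(e)\le1+\mathbb E[W_j\mid\mathcal I].$$
Since $K\ge1$, it follows that
$$q(e)\Gamma(A)\le K\left[12w_0+2+\frac{4w_0\beta'}{p(A)}+4\rho s(A)+2\,\mathbb E[W_j\mid\mathcal I]\right].$$
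By (5), the expected sum is at most $K(12+2/w_0+4M+2n)B$. ∎

*Proof of Theorem 3.1.* **Step 1: the prior.** Write $\eta=\eta_B$ and $r=R_s(B)$, and define
$$h(a)=\min\left\{1,\sqrt{\frac{\Gamma(a)}{Bp(a)}}\right\}.$$
Then $h\le\eta$, $\ ph^2\le\Gamma/B$ and $\mathbb E_P[ph]=r$.

Fix $0<T<1/\eta$. Draw $t$ from the density $g(t)=T^{-1}\cos^2(\pi t/(2T))$ on $[-T,T]$, which satisfies $\int g'^2/g=\pi^2/T^2$. Given $t$, an erroneous regular task has residual $\pm1$ with probability $(1\pm th(a))/2$. Thus $\theta=tr$.

**Step 2: caught errors.** Let $\mathcal H$ be the history up to the announcement of $\hat\theta$. It includes every party's private randomness, efforts and messages, and all catches and revealed residuals. It excludes $t$ and the error status and residuals of regular tasks that were never corrected. Let $(A_i,\Delta_i)$ list the distinct regular tasks that were corrected, and put $h_i=h(A_i)$. This list is finite almost surely.

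Consider a showing of a regular task that has not yet been corrected. Given $t$ and the history so far, the task is erroneous with probability at most $p(A)$, since earlier showings without a catch can only lower this probability. Lemma A.2 therefore gives
$$
\mathbb E\sum_ih_i^2\le\mathbb E\sum_{\text{showings of regular tasks}}p(A)\,q(e)\,h(A)^2\le\Lambda. \tag{6}
$$

**Step 3: the van Trees argument.** Strategies and error probabilities do not depend on $t$. So the posterior density of $t$ given $\mathcal H$ is proportional to $g(t)\prod_i(1+th_i\Delta_i)$. Its logarithmic derivative is
$$U=\frac{g'(t)}{g(t)}+\sum_i\frac{h_i\Delta_i}{1+th_i\Delta_i}.$$
Given $t$, the summands are martingale differences in order of revelation, with conditional variances $h_i^2/(1-t^2h_i^2)$. By (6),
$$\mathbb EU^2\le\frac{\pi^2}{T^2}+\frac\Lambda{1-T^2\eta^2}.$$
Choose $T$ so that $T^2\eta^2=\pi\eta/(\sqrt\Lambda+\pi\eta)$. The right side then equals $(\sqrt\Lambda+\pi\eta)^2$.

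The posterior density vanishes at $\pm T$. Integration by parts gives $\mathbb E[U\mid\mathcal H]=0$ and $\mathbb E[tU\mid\mathcal H]=-1$. We may assume that the risk is finite, and then $\mathbb E[(\hat\theta-\theta)U]=r$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Step 1: plans.** Fix an error probability $p$. An *active plan* is a triple $(\rho,b,N)$ with $\rho\in[0,1)$ and $b,N>0$, where $N$ is an intensity of showings. With $\beta=\rho+(1-\rho)p$ and $\chi=Q(\beta\mu(b))$, set
$$I=N(1-\rho)\chi,\qquad C=N(w_0+\beta b\chi),\qquad u=\frac p{4BI}+C,\qquad z=N\rho .$$
Here $u$ combines variance and spending, and $z$ is the use of sentinels. The *null plan* has $(u,z)=(p,0)$. Minimizing over $N$ shows that, for $s\in[0,\infty]$,
$$F_p(s):=\inf_{\text{plans}}(u+sz)=\min\left\{p,\sqrt{p\,\Gamma(p,s)/B}\right\}.$$

Let $H_p(y)$ be the infimum of the average of $u$ over finite mixtures of plans whose average $z$ is at most $y$. This function is convex and nonincreasing on $[0,\infty)$, with values in $[0,p]$. By definition, $F_p(\infty)=H_p(0)$, and $F_p(s)=\inf_{y\ge0}\{H_p(y)+sy\}$ for finite $s$. In particular,
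$$
F_p(s)=H_p(y)+sy\quad\text{whenever $-s$ is a subgradient of $H_p$ at $y$.} \tag{7}
$$
By continuity, plans and mixture weights may be taken rational without changing $H_p$. (For $y>0$, a small weight on the null plan creates the necessary slack.) So $H$ is jointly measurable, and nearly optimal mixtures can be selected measurably.

**Step 2: duality.** For each $x$, let $\lambda(x)$ be the smallest minimizer over $[\varepsilon,\infty)$ of
$$\Psi_x(\lambda)=k\lambda+\int H_{p(x,v)}\big(\lambda\ell(x,v)\big)\,P_x(dv).$$
The integrand is convex and nonincreasing in $\lambda\ge0$, with values in $[0,1]$. It is therefore $(2/\varepsilon)$-Lipschitz on $[\varepsilon/2,\infty)$. Hence the minimizer exists, and one-sided derivatives pass under the integral.

Where $\ell>0$, let $-s_+$ and $-s_-$ be the right and left derivatives of $H_p$ at $\lambda(x)\ell$. Optimality gives $\int\ell s_+\,dP_x\le k$. There are two cases.

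- If $\lambda(x)=\varepsilon$, take $s=s_+$.
- If $\lambda(x)>\varepsilon$, optimality also gives $\int\ell s_-\,dP_x\ge k$. Take for $s$ a convex combination of $s_+$ and $s_-$ with $\int\ell s\,dP_x=k$.

Set $s=\infty$ where $\ell=0$, and $s=0$ where the density of $P_x$ vanishes. Then $s$ is admissible, and in both cases $k\lambda(x)\le\lambda(x)\int\ell s\,dP_x+k\varepsilon$. By (7),
$$
\mathbb E_P\big[k\lambda(X)+H_{p(A)}(\lambda(X)\ell(A))\big]\le\mathbb E_P\big[F_{p(A)}(s(A))\big]+k\varepsilon\le R(B)+k\varepsilon. \tag{8}
$$

For each $a$, select a mixture with average $z$ at most $\lambda\ell$ and average $u$ at most $H_p(\lambda\ell)+\varepsilon$. Let $\phi_0(a)$ be its weight on the null plan, and $\phi_i(a)$ its weights on the active plans $i\ge1$. Put
$$G_0=\mathbb E_P[p\phi_0],\qquad G_1=\mathbb E_P\sum_{i\ge1}\frac{\phi_ip}{I_i},\qquad G_2=\mathbb E_P\Big[k\lambda+\sum_{i\ge1}\phi_iC_i\Big]>0 .$$
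By (8),
$$
G_0+\frac{G_1}{4B}+G_2\le R(B)+(k+1)\varepsilon. \tag{9}
$$

**Step 3: the mechanism.** Let $m=B/G_2$.

1. Construct sentinels at the points of a Poisson process of intensity $m\lambda(x)P_X(dx)$. Their appearances have intensity at least $m\lambda\ell\,P(da)$.
2. Independently discard or mark each sentinel so that mark $i$ has intensity $m\phi_iN_i\rho_i\,P(da)$. This is possible because $\sum_i\phi_iN_i\rho_i\le\lambda\ell$.
3. Draw fresh regular tasks with mark $i$ from independent Poisson processes of intensity $m\phi_iN_i(1-\rho_i)P(da)$.
4. Shuffle the marked tasks and give each to a different agent. Announce the mark, and pay $b_i$ for a correction.
5. Output $\hat\theta=\sum\Delta/(mI_i(A))$, summed over corrected regular tasks.

The total intensity is finite because $G_2<\infty$. Given their number, the shuffled tasks are independent and identically distributed. So an agent who sees $(a,i)$ assigns probability $\beta_i$ to an error, whatever $\nu$ is. Its unique best response has catch rate $\chi_i$. The expected cost is $mG_2=B$.

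**Step 4: the error.** Corrected regular tasks with mark $i$ form a Poisson process of intensity $m\phi_iI_ip\,P(da)$. Campbell's formulas and $|\Delta|\le1$ give
$$|\mathbb E\hat\theta-\theta|\le G_0,\qquad\operatorname{Var}(\hat\theta)\le \frac{G_1}m=\frac{G_1G_2}B\le\left(\frac{G_1}{4B}+G_2\right)^2.$$
The root mean squared error is therefore at most the left side of (9). Rescaling $\varepsilon$ finishes the proof. ∎

### A.4 Proofs of Corollary 4.2 and Example 4.3

The first claim of the corollary combines Theorems 3.1 and 4.1 with $\eta_B\le1$. For the second, taking $\rho=0$ and $b=1$ in (1) gives $\Gamma(p,\infty)\le1+w_0/Q(p\mu(1))$. Hence $\eta_B\to0$ when $\inf p>0$. Once $\eta_B<1$, the minimum in (2) always equals its second term, and (3) follows.

For the example, $F_p$ is concave and nondecreasing, being an infimum of nondecreasing affine functions. Jensen's inequality given $X$ shows that $s\equiv k$ is optimal.

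In the risk-neutral quadratic model, $\chi=Q(\beta b)\le\beta b$. The objective in (1) is then at least $w_0/\chi+\chi\ge2\sqrt{w_0}$, with equality at $\rho=0$ and $b=\sqrt{w_0}/p$. So $\Gamma\equiv2\sqrt{w_0}$.

The design of YSL has catch rate $\sqrt{w_0}$ and buys $B/(2w_0)$ showings, allocated in proportion to $\sqrt p$. A fraction $1-\rho$ of them are regular. This gives the stated variance. ∎

### A.5 Proofs of Theorem 5.1 and Example 5.2

**Step 1: the local cost.** We show that
$$
\Gamma(p,s)\asymp\min\{1/p,\,1+s\}^\kappa. \tag{10}
$$
For the upper bound, use Lemma A.1 with $y=\max\{p,\rho_0\}$. This satisfies $y\le1/2$ and $1/y\asymp\min\{1/p,1+s\}$. For power utility, take $b=y^{-2/(1+\gamma)}$ and $\chi=yb^\gamma=y^\kappa$. This gives $\Gamma\le(8w_0+2)y^{-\kappa}$. For bounded utility, take $b=1$ and $\chi=y\min\{1,\mu(1)\}$, which gives $\Gamma=O(1/y)$.

For the lower bound, fix $(\rho,b)$ and let $Z=w_0+\rho s$. Since $\beta\le\min\{1,p+\rho\}$,
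$$Z/\beta\ge\max\big\{w_0,\ \min\{w_0/p,\,s\}\big\}\asymp\min\{1/p,1+s\}.$$
For bounded utility, the objective in (1) is at least $Z/(\beta\sup\mu)$. For power utility, it is at least
$$\frac Z{\beta b^\gamma}+\beta b\ \ge\ \left(\frac Z{\beta b^\gamma}\right)^{\frac1{1+\gamma}}(\beta b)^{\frac\gamma{1+\gamma}}=Z^{\frac\gamma{1+\gamma}}\left(\frac Z\beta\right)^\kappa\ \ge\ w_0^{\frac\gamma{1+\gamma}}\left(\frac Z\beta\right)^\kappa .$$
This proves (10), and in particular $\Gamma(p,\infty)\asymp p^{-\kappa}$.

**Step 2: the worst price.** Define
$$\Pi^\circ(p)=\sup_{\mathbb E_S[s]\le1}\Big(\mathbb E_P\min\{1/p,s\}^{\kappa/2}\Big)^2 .$$
The choice $s\equiv1$ shows that $\Pi^\circ\ge1$. So the additive 1 in (10) and the rescaling of $s$ by $k$ affect only constants, and $\Pi\asymp\Pi^\circ$. By monotone convergence, $\Pi^\circ(p)$ increases to $\sup_{\mathbb E_S[s]\le1}(\mathbb E_Ps^{\kappa/2})^2$ as $p\downarrow0$.

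If $P(\ell=0)>0$, taking $s=\infty$ on $\{\ell=0\}$ shows that this supremum is infinite, as is $D_\alpha$. Otherwise, use $\mathbb E_P[s\ell]\le\mathbb E_S[s]\le1$ and $\kappa/(2-\kappa)=\alpha-1$. Hölder's inequality gives
$$
\mathbb E_P\big[s^{\kappa/2}\big]=\mathbb E_P\big[(s\ell)^{\kappa/2}\ell^{-\kappa/2}\big]\le\big(\mathbb E_P[\ell^{1-\alpha}]\big)^{1-\kappa/2}. \tag{11}
$$
For the converse, let $Z_\delta=\mathbb E_P[\ell^{1-\alpha}\mathbf 1\{\ell>\delta\}]$ for small $\delta>0$. Take $s=\ell^{-\alpha}\mathbf 1\{\ell>\delta\}/Z_\delta$, with $s=0$ where the density of $P$ vanishes. Then $\mathbb E_S[s]=1$ and $\mathbb E_P[s^{\kappa/2}]=Z_\delta^{1-\kappa/2}$. Letting $\delta\downarrow0$ shows that (11) is sharp. Hence
$$\lim_{p\downarrow0}\Pi^\circ(p)=\big(\mathbb E_P[\ell^{1-\alpha}]\big)^{2-\kappa}=\exp\big(\kappa D_\alpha(P\|S)\big),$$
which proves the theorem.

**Step 3: Gaussian cues.** Here $\ell(v)=\sigma^{-1}\exp(-(\sigma^{-2}-1)v^2/2)$. So $\mathbb E_P[\ell^{1-\alpha}]$ is finite exactly when $(\alpha-1)(\sigma^{-2}-1)<1$, that is, when $\sigma^2>\kappa/2$.

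Suppose $\sigma^2<\kappa/2$. Choose $\tau$ with $S(|V|>\tau)=p$, and take $s=p^{-1}\mathbf 1\{|v|>\tau\}$. Gaussian tail asymptotics give $P(|V|>\tau)=p^{\sigma^2+o(1)}$. Hence $\Pi^\circ(p)\ge p^{-\kappa+2\sigma^2+o(1)}$.

Conversely, for $0<\kappa'<2\sigma^2$ we have $\min\{1/p,s\}^{\kappa/2}\le p^{-(\kappa-\kappa')/2}s^{\kappa'/2}$. The bound (11) is finite when $\kappa$ and $\alpha$ are replaced by $\kappa'$ and $2/(2-\kappa')$. So $\Pi^\circ(p)=O(p^{-(\kappa-\kappa')})$, and we let $\kappa'\uparrow2\sigma^2$. ∎

### A.6 Proof of Theorem 5.3

For (i), take $\rho=0$ and $b=1/p$ in (1), and use $p\mu(1/p)\ge\delta$.

For (ii), fix $C>0$ and suppose that $w_0/Q(p\mu(b))+pb\le C$ for some $b$. Then $b\le C/p$, so $Q(p\mu(C/p))\ge w_0/C$. This fails for small $p$, because $p\mu(C/p)\to0$. Hence $\Gamma(p,\infty)\to\infty$.

Next we show that sentinels priced at $k/p$ save at most a constant factor. Fix $(\rho,b)$, and apply Lemma A.1 with $s=\infty$, $y=\beta$ and $\chi=Q(\beta\mu(b))$. Since $\beta\le p+\rho$,
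$$\Gamma(p,\infty)\le\frac{8w_0+4w_0\rho/p}\chi+2\beta b\le\frac1{c_0}\left[\frac{w_0+\rho k/p}\chi+\beta b\right].$$
Taking the infimum gives $\Gamma(p,k/p)\ge c_0\Gamma(p,\infty)$. The price $s=(k/p)\mathbf 1\{\ell\le p\}$ is admissible, because $S(\ell\le p)\le p$. Therefore
$$
\Pi(p)\ge c_0\,P(\ell\le p)^2\,\Gamma(p,\infty). \tag{12}
$$

In both constructions, $P$ is uniform on $(0,1)$. We specify $\ell\in(0,1]$ on $(0,\varepsilon]$. On $(\varepsilon,1)$ we give it the constant value that makes $S=\ell P$ a probability measure. This value lies in $[1,1/(1-\varepsilon)]\subseteq[1,1+2\varepsilon]$.

For the first pair, choose $p_j\downarrow0$ strictly, with $\Gamma(p,\infty)\ge j^4$ for all $p\le p_j$. Put $\ell=p_{j+1}$ on $(\varepsilon/(j+1),\varepsilon/j]$ for each $j\ge1$. If $p_{j+1}<p\le p_j$, then $P(\ell\le p)\ge\varepsilon/j$, and (12) gives $\Pi(p)\ge c_0\varepsilon^2j^2$. So $\Pi(p)\to\infty$.

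For the second pair, put $\ell(v)=\exp(-\sqrt{\varepsilon/v})$ on $(0,\varepsilon]$. Then
$$\mathrm{KL}(P\|S)\le\int_0^\varepsilon\sqrt{\varepsilon/v}\,dv=2\varepsilon,\qquad\mathrm{KL}(S\|P)\le\log(1+2\varepsilon)\le2\varepsilon .$$
For $p\le1/3$ we have $P(\ell\le p)=\varepsilon/\log^2(1/p)$, and (12) gives the stated bound. ∎
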